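\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Prop}{\mathrm{P}}

\begin{document}

\title{A Necessary and Sufficient LaSalle-Yoshizawa Theorem for Nonsmooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a version of the LaSalle-Yoshizawa Theorem whose hypothesis is equivalent to its conclusion, for nonautonomous Filippov systems and differential inclusions. The inequality $\dot V\le -W(x)$ is weakened to $\dot V\le-\rho(V,W(x))$, where $\rho$ need only be right-continuous in $V$. A positive definite, decrescent function with this property exists on a ball if and only if the origin is uniformly stable and $W(x(t))\to0$ along every solution that remains in the ball. The function can always be taken lower semicontinuous. Up to an arbitrarily small loss of radius, it can be taken smooth in the state exactly when the conclusion tolerates small fading perturbations. A polynomial system shows that the classical inequality is strictly less general.
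\end{abstract}

\section{Introduction}

The LaSalle-Yoshizawa Theorem deduces $W(x(t))\to0$ from a positive definite, decrescent function $V$ with $\dot V\le-W(x)\le0$. Fischer, Kamalapurkar and Dixon \cite{FKD} extended it to Filippov solutions and regular Lipschitz functions $V$. Later work admits nonregular functions and switching \cite{KRPTD}, less conservative generalized derivatives \cite{KDT}, and a one-sided form of uniform continuity \cite{KC}. Right-hand sides that are unbounded in time are treated in \cite{Hatvani}. These results are sufficient conditions, and the inequality $\dot V\le-W(x)$ is not necessary. It bounds the time spent in $\{W\ge w\}$ by a constant common to all solutions, and no such constant need exist when every solution converges.

The standard converse theorems assume convergence that is uniform over compact sets of initial states \cite{CLS,TP,SW,KT}, assume a uniform integral bound \cite{MW}, or concern stability alone \cite{KV}. Convergence in the LaSalle-Yoshizawa Theorem need not be uniform \cite{OCS}, and no condition on a single Lyapunov function that is equivalent to its conclusion appears to have been published.

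This note provides such a condition by letting the dissipation rate depend right-continuously on the value of $V$. Theorem \ref{thm:suff} obtains the conclusion of \cite{FKD} from the weaker inequality, and Theorem \ref{thm:nec} shows that the inequality is also necessary. Theorem \ref{thm:smooth} determines when $V$ can be taken smooth. By Corollary \ref{cor:auto}, this is always possible if $W$ is positive definite or if solutions are unique backward in time. The latter case includes the classical setting of locally Lipschitz equations.

Several ingredients are borrowed. Ordinal ranks are a standard tool for program termination \cite{Floyd,AP} and for pointwise convergent sequences of functions \cite{KL}. Graphs of cells are the symbolic images of \cite{Osipenko}. Minimizing over past trajectories goes back to the required supply of \cite{Willems}, and a cost that penalizes deviations from the dynamics is used in \cite{FP}. The link between smoothness and robustness follows the pattern of \cite{CLS,TP}, and the final smoothing adapts \cite{Wilson,LSW}.

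\section{Preliminaries}

Let $B_r\subset\mathbb R^n$ be the closed ball of radius $r$ about the origin. Fix $R>0$. The radii $r,r'$ below lie in $(0,R)$. Consider
\begin{equation}
\dot x\in F(x,t),\qquad (x,t)\in B_R\times[0,\infty),\label{eq:sys}
\end{equation}
together with a continuous $W:B_R\to[0,\infty)$ with $W(0)=0$.

\begin{assumption}\label{as:F}
The graph of $F$ is a Borel set, each $F(\cdot,t)$ has a closed graph, and the values of $F$ are nonempty convex subsets of $B_M$ for some $M\ge1$.
\end{assumption}

This assumption is in force throughout. It covers the Filippov solutions \cite{Filippov} of $\dot x=f(x,t)$, which correspond to
\[
F(x,t)=\bigcap_{a>0}\ \bigcap_{\mu N=0}\overline{\mathrm{co}}\,f\big((x+B_a)\setminus N,t\big),
\]
whenever $f$ is Lebesgue measurable and essentially bounded near $B_R$, uniformly in $t$.\footnote{Replace $f$ by a bounded Borel function equal to it almost everywhere. This changes $F(\cdot,t)$ only for a null set of $t$. The support function of $F(x,t)$ in the direction $p$ is then $\lim_{a\downarrow0}\operatorname{ess\,sup}_{x+B_a}p^Tf(\cdot,t)$, which is Borel in $(x,t)$. Uniformity in $t$ is removed in Remark \ref{rem:time}.}

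A \emph{solution} is a locally absolutely continuous curve in $B_R$, defined on an interval (possibly a single point), that satisfies (\ref{eq:sys}) almost everywhere (a.e.). It is \emph{complete} if the interval is $[t_0,\infty)$. Solutions are $M$-Lipschitz. A solution passes through each $(x,t)$ with $\|x\|<R$, and it can be continued forward, and backward to time $0$, as long as it stays in the interior of $B_R$ \cite[\S7, Theorem 5]{Filippov}.

The failure of a curve to be a solution is measured by
\[
L(x,q,t)\triangleq\min_{x'\in B_R,\ q'\in F(x',t)}\big(\|x-x'\|+\|q-q'\|\big).
\]
This function is $1$-Lipschitz in each of $x,q\in\mathbb R^n$. It is Lebesgue measurable in $t$, since projections of Borel sets are measurable.

\begin{defn}
\textbf{(Perturbed Solution)} A \emph{margin} is a nonincreasing function $\delta:[0,\infty)\to(0,1]$. A \emph{$\delta$-solution} is a locally absolutely continuous curve $y$ in $B_R$ with $L(y(t),\dot y(t),t)\le\delta(t)$ a.e.
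\end{defn}

Thus $\delta$-solutions allow for measurement errors and disturbances, and they are $(M+1)$-Lipschitz. A margin may decay arbitrarily fast.

\begin{defn}
\textbf{(Property $\Prop(r)$)} Property $\Prop(r)$ holds if for each $\varepsilon>0$ there is $\eta>0$ such that every solution $x$ in $B_r$ satisfies:
\begin{itemize}
\item[(S)] if $s\le t$ and $\|x(s)\|\le\eta$, then $\|x(t)\|<\varepsilon$;
\item[(C)] if $x$ is complete, then $W(x(t))\to0$ as $t\to\infty$.
\end{itemize}
It holds \emph{robustly} if for each $\varepsilon>0$ there are $\eta>0$ and a margin $\delta$ such that every $\delta$-solution in $B_r$ satisfies (S) and (C).
\end{defn}

\begin{defn}
\textbf{(Admissible Rate)} A function $\rho:(0,\infty)\times[0,\infty)\to[0,\infty)$ is an \emph{admissible rate} if $\rho(v,\cdot)$ is nondecreasing for each $v$, and $\rho(\cdot,w)$ is positive and right-continuous for each $w>0$. By convention, $\rho(0,w)=0$.
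\end{defn}

\begin{defn}
\textbf{(LY Function)} Let $V:B_r\times[0,\infty)\to\mathbb R$ satisfy
\begin{equation}
W_1(x)\le V(x,t)\le W_2(x)\label{eq:bounds}
\end{equation}
with $W_1,W_2$ continuous and positive definite.\footnote{Such $W_1,W_2$ exist exactly when $V$ is bounded, $V(0,\cdot)=0$, $\sup_tV(x,t)\to0$ as $x\to0$, and $\inf\{V(x,t):\|x\|\ge a,\ t\ge0\}>0$ for each $a>0$.} It is an \emph{LY function} on $B_r$ if there is an admissible rate $\rho$ such that, along every solution $x$ in $B_r$, the function $v(t)=V(x(t),t)$ satisfies
\begin{equation}
v\text{ is nonincreasing},\quad \dot v\overset{a.e.}{\le}-\rho\big(v,W(x)\big).\label{eq:diss}
\end{equation}
An LY function is called \emph{smooth} if it is locally Lipschitz, all its derivatives in $x$ exist and are continuous in $(x,t)$, and, for all $t$ outside one null set and all $x\in B_r$, it is differentiable at $(x,t)$ with
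\begin{equation}
D_qV(x,t)\le-\rho\big(V(x,t),W(x)\big)\quad\forall q\in F(x,t).\label{eq:point}
\end{equation}
Here $D_q\triangleq\partial_t+q^T\nabla_x$.
\end{defn}

For a locally Lipschitz $V$, the pointwise condition implies (\ref{eq:diss}) by the ordinary chain rule. The following lemma is a form of the standard convergence theorem for inclusions \cite{AC}.

\begin{lem}\label{lem:comp}
\textbf{\emph{(Compactness)}} Let $y_i:[s_i,t_i]\to B_R$ be $(M+1)$-Lipschitz curves, extended by constants outside their domains. Suppose the $t_i$ are bounded and $\int_{s_i}^{t_i}L(y_i,\dot y_i,\tau)\,d\tau\to0$. Then, along a subsequence, $s_i\to s$, $t_i\to t$, and $y_i$ converges uniformly to a curve $y$ that is a solution on $[s,t]$.
\end{lem}
\begin{IEEEproof}
The Arzel\`a-Ascoli Theorem gives the limits. Along a further subsequence, the integrands tend to zero at a.e. $\tau\in(s,t)$. At such $\tau$, the closed graph of $F(\cdot,\tau)$ gives $\dist(\dot y_i(\tau),F(y(\tau),\tau))\to0$. Since $\dot y_i\to\dot y$ weakly in $L^2(s,t)$, Mazur's Lemma provides convex combinations of tails of $(\dot y_i)$ that converge to $\dot y$ a.e. The values of $F$ are closed and convex, so $\dot y(\tau)\in F(y(\tau),\tau)$ a.e.
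\end{IEEEproof}

\section{Main Result}

Both converse constructions use the following auxiliary lemma. It produces one admissible rate from convergence along each individual path of a graph.

\begin{lem}\label{lem:rank}
\textbf{\emph{(Ranking)}} Let $G_0,G_1,\dots$ be disjoint countable directed graphs with vertex weights $w_\nu>0$ that tend to zero along every infinite directed path. Then there are pairwise disjoint nonempty intervals $I_\nu=(a_\nu,b_\nu)$ and an upper semicontinuous admissible rate $\rho<1$ such that:
\begin{enumerate}
\item $I_\nu\subset(2^{-j-1},2^{-j})$ for $\nu\in G_j$;
\item $b_\nu\le a_\mu$ for every edge $\mu\to\nu$;
\item $\rho(v,w)<\lambda_\nu\triangleq(b_\nu-a_\nu)/3$ if $v\in I_\nu$ and $w\le w_\nu$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Fix $j$ and number the vertices of $G_j$ by distinct positive integers $i(\nu)$. Write $\nu\prec\mu$ if a path of positive length leads from $\mu$ to $\nu$. For $m\ge1$ let $H_m=\{\nu\in G_j:w_\nu>1/m\}$. By hypothesis, $H_m$ contains no infinite $\prec$-descending sequence. Well-founded recursion therefore defines an ordinal
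\[
o_m(\mu)=\sup\{o_m(\nu)+1:\ \nu\in H_m,\ \nu\prec\mu\}
\]
for every vertex $\mu$. If $\nu\prec\mu$, then $o_m(\nu)\le o_m(\mu)$ by transitivity, and the inequality is strict when $\nu\in H_m$.

Let $\Omega$ be an ordinal larger than all of these, and let $m(\nu)$ be the least $m$ with $\nu\in H_m$. Give $\nu$ the key
\[
\big(o_1(\nu),\dots,o_{m(\nu)}(\nu),\ \Omega+i(\nu)\big).
\]
No key is an initial segment of another, so lexicographic comparison defines a linear order $<$ on the vertices. Keys in $H_m$ have length at most $m+1$. Hence $<$ well-orders each $H_m$.

Suppose $\nu\prec\mu$. If $m(\nu)\le m(\mu)$, the first $m(\nu)$ entries of the key of $\nu$ are at most those of $\mu$, and the last of them is strictly smaller. If $m(\nu)>m(\mu)$, the same holds for the first $m(\mu)+1$ entries, by the choice of $\Omega$. In both cases $\nu<\mu$. Set
\[
a_\nu=2^{-j-1}\Big(1+\sum_{\mu<\nu}2^{-i(\mu)}\Big),\quad b_\nu=a_\nu+2^{-j-1-i(\nu)}.
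\]
Then $\nu<\mu$ implies $b_\nu\le a_\mu$. This gives disjointness, 1) and 2).

Let $C_m$ consist of the positive integers and all $b_\nu$ with $w_\nu>1/m$, taken over all the graphs. For $v>0$, only finitely many graphs contribute to $C_m\cap(v,\infty)$, and each contributes a well-ordered set. Thus $C_m\cap(v,\infty)$ has a least element $c_m(v)$, and $0<c_m(v)-v\le1$. The function $c_m$ is nondecreasing and is constant on $[v,c_m(v))$. It is therefore right-continuous and upper semicontinuous. Define
\[
\rho(v,w)=\frac13\sum_{m\ge1}\frac{c_m(v)-v}{2^m}\min\Big\{1,\Big(w-\frac1m\Big)^{+}\Big\}.
\]
The series converges uniformly, so $\rho$ is admissible, upper semicontinuous and at most $1/3$. If $v\in I_\nu$ and $w\le w_\nu$, each nonzero term has $w_\nu>1/m$, and hence $c_m(v)\le b_\nu$. Thus $\rho(v,w)\le(b_\nu-v)/3<\lambda_\nu$.
\end{IEEEproof}

To each vertex associate the function
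\[
\ell_\nu(s)\triangleq b_\nu-\lambda_\nu(1+s),\qquad 0\le s\le1,
\]
which takes values in $I_\nu$ and has slope $-\lambda_\nu$. The first theorem shows that (\ref{eq:diss}) is sufficient, one solution at a time.

\begin{thm}\label{thm:suff}
Let $V$ satisfy (\ref{eq:bounds}) on $B_r$, let $\rho$ be admissible, and let $0<c<\min_{\|x\|=r}W_1(x)$. Let $x$ be a maximal forward solution with $x(t_0)\in B_r$ and $W_2(x(t_0))\le c$. If (\ref{eq:diss}) holds for as long as $x$ stays in $B_r$, then $x$ is complete, $\|x(t)\|<r$ for all $t\ge t_0$, and
\begin{equation}
W(x(t))\to0\quad\text{as}\quad t\to\infty.\label{eq:lim}
\end{equation}
Moreover, (\ref{eq:lim}) holds for every uniformly continuous curve $x:[t_0,\infty)\to B_r$ that satisfies (\ref{eq:diss}).
\end{thm}
\begin{IEEEproof}
While $x$ stays in $B_r$, $W_1(x(t))\le v(t)\le v(t_0)\le c$. So $x$ never reaches the sphere $\|x\|=r$, and it is complete and $M$-Lipschitz. It remains to prove the last assertion.

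Let $v(t)\downarrow v_\infty$. If $v_\infty=0$, then $x(t)\to0$ by (\ref{eq:bounds}), and (\ref{eq:lim}) follows. Suppose $v_\infty>0$ and (\ref{eq:lim}) fails. By uniform continuity, there are $w,h>0$ and $t_i\to\infty$ with $W(x)\ge w$ on $[t_i,t_i+h]$. Right-continuity gives $\rho(v(t),w)\to\rho(v_\infty,w)>0$. Since $v$ is nonincreasing, for large $i$,
\[
v(t_i)-v(t_i+h)\ge-\int_{t_i}^{t_i+h}\dot v\,dt\ge\frac h2\,\rho(v_\infty,w).
\]
This contradicts the convergence of $v$.
\end{IEEEproof}

\begin{rem}
Corollary 1 of \cite{FKD} is the case $\rho(v,w)=w$. If $V$ is locally Lipschitz and regular in the sense of Clarke, with generalized gradient $\partial V$, then $\dot v(t)\in\dot{\tilde V}(x(t),t)$ a.e. \cite{SP}, where
\[
\dot{\tilde V}(x,t)=\bigcap_{\xi\in\partial V(x,t)}\xi^T\big(F(x,t)\times\{1\}\big).
\]
The test $\dot{\tilde V}\le-\rho(V,W)$ therefore gives (\ref{eq:diss}) for all solutions, which extends Corollary 2 of \cite{FKD}. The generalized derivatives in \cite{KRPTD,KDT} also bound $\dot v$ and can be used in the same way.
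\end{rem}

The next theorem shows that no further weakening of the hypothesis can establish $\Prop(r)$ for more systems.

\begin{thm}\label{thm:nec}
Property $\Prop(r)$ holds if and only if there is an LY function on $B_r$. In that case there is a lower semicontinuous one.
\end{thm}
\begin{IEEEproof}
An LY function gives $W_1(x(t))\le W_2(x(s))$ for $s\le t$, which implies (S). Theorem \ref{thm:suff} gives (C). Conversely, assume $\Prop(r)$. All solutions in this proof are solutions in $B_r$.

\emph{Step 1 (A graph of histories).} Let $\tau_0=0$ and $\tau_{k+1}=\tau_k+h_k$, where $h_k=1/(k+1)$. For each $k\ge0$, choose a finite cover $\mathcal Q_k$ of $B_r$ by nonempty compact subsets of diameter at most $h_k$. A \emph{word} with last index $k$ is an indexed sequence $\nu=(Q_i)_{k_0\le i\le k}$ with $Q_i\in\mathcal Q_i$. A solution \emph{follows} $\nu$ if, for each $i$, it lies in $Q_i$ at some time in $[\tau_i,\tau_{i+1}]$.

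Let the vertices of $G$ be the words followed by some solution. Draw an edge from each vertex to every vertex obtained by appending one letter, and set
\[
w_\nu=h_k+\max\{W(x):x\in B_r,\ \dist(x,Q_k)\le Mh_k\}.
\]
An infinite path determines a sequence $(Q_i)_{i\ge k_0}$ whose finite initial segments are all followed by solutions. Lemma \ref{lem:comp} and a diagonal argument give one solution on $[\tau_{k_0+1},\infty)$ that meets $Q_i$ during $[\tau_i,\tau_{i+1}]$ for every $i>k_0$. By (C) and the uniform continuity of $W$, the weights tend to zero along the path. Apply Lemma \ref{lem:rank} with each $G_j$ a copy of $G$.

\emph{Step 2 (Dissipation).} For $x\in B_r$ and $t\in[\tau_k,\tau_{k+1})$, let $N(x,t)$ be the set of words with last index $k$ that are followed by a solution ending at $x$ at time $t$. This set is finite, and it contains a one-letter word. Regarding the words as vertices of $G_j$, put
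\[
V_j(x,t)=\min_{\nu\in N(x,t)}\ell_\nu(t-\tau_k)\in(2^{-j-1},2^{-j}).
\]

Let $x$ be a solution. By concatenation, $N(x(t),t)$ grows with $t$ on $[\tau_k,\tau_{k+1})$. Since the $I_\nu$ are disjoint, this time interval splits into finitely many subintervals with a fixed minimizer $\nu$, and $V_j(x(t),t)$ can only jump down between them. On each subinterval $W(x(t))\le w_\nu$, so the slope $-\lambda_\nu$ is less than $-\rho(V_j,W)$. At time $\tau_{k+1}$, each previous minimizer can be extended by a letter containing $x(\tau_{k+1})$. The jump there is also downward, by 2). Thus $V_j$ satisfies (\ref{eq:diss}).

To see that $V_j$ is lower semicontinuous, let $(x_i,t_i)\to(x,t)$. Pass to a subsequence that realizes the lower limit and has a common $k$ and a common minimizer $\nu$. By Lemma \ref{lem:comp}, some solution ending at $(x,t)$ follows $\nu$. If $t<\tau_{k+1}$, then $\nu\in N(x,t)$. If $t=\tau_{k+1}$, a successor of $\nu$ lies in $N(x,t)$. In both cases $V_j(x,t)\le\ell_\nu(t-\tau_k)=\lim V_j(x_i,t_i)$.

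\emph{Step 3 (The bounds).} Let $A_j$ be the set of pairs $(x(t),t)$, where $x$ is a solution on some $[s,t]$ with $\|x(s)\|\le2^{-j}r$. These sets are forward invariant, decrease with $j$, and are closed by Lemma \ref{lem:comp}. By (S), there are $\varepsilon_j\to0$ with
\[
B_{2^{-j}r}\times[0,\infty)\subset A_j\subset B_{\varepsilon_j}\times[0,\infty).
\]
Define $V=V_j$ on $A_j\setminus A_{j+1}$ and $V(0,t)=0$. Then $V\le2^{-j}$ for $\|x\|\le2^{-j}r$, and $V>2^{-j}$ for $\|x\|>\varepsilon_j$. This gives (\ref{eq:bounds}). Near a point of $A_j\setminus A_{j+1}$, $V\ge V_j$ because $A_{j+1}$ is closed. Since also $V\ge0$, $V$ is lower semicontinuous. Along a solution the index $j$ cannot decrease, and a solution that reaches the origin stays there. Hence $V$ inherits (\ref{eq:diss}) from the $V_j$.
\end{IEEEproof}

Example \ref{ex:disc} below shows that continuity of $V$ cannot be demanded for every Filippov system. The next theorem identifies robustness as the only obstruction.

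\begin{thm}\label{thm:smooth}
(a) If there is a continuous LY function on $B_r$, then $\Prop(r)$ holds robustly.

(b) If $\Prop(r')$ holds robustly and $r<r'$, then there is a smooth LY function on $B_r$. If the graph of $F$ is closed, it can be taken $C^\infty$ in $(x,t)$, with (\ref{eq:point}) valid for every $t$.
\end{thm}
\begin{IEEEproof}[Proof of (a)]
For $k\ge0$, let $\gamma_k$ be the infimum of $V(x(s),s)-V(x(t),t)$ over solutions in $B_r$ on intervals $[s,t]\subset[k,k+1]$ such that $t-s\ge1/(k+1)$ and $W(x)\ge1/(k+1)$ throughout. Put $\gamma_k=1$ if there are none. Otherwise the infimum is attained, by Lemma \ref{lem:comp} and the continuity of $V$. So $\gamma_k>0$ by (\ref{eq:diss}).

Fix $\varepsilon\in(0,r]$ and let $2a=\min_{\varepsilon\le\|x\|\le r}W_1(x)$. Choose $\eta$ with $W_2<a$ on $B_\eta$. Choose $e_k>0$ so small that $E_k=\sum_{i\ge k}e_i$ satisfies $E_0<a$ and $2E_k\le\gamma_k$ for all $k$. There is a margin $\delta$ such that every $\delta$-solution $y$ in $B_r$, with $v(t)=V(y(t),t)$, has two properties:
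\begin{itemize}
\item $v(t)\le v(s)+e_k$ whenever $k\le s\le t\le k+1$;
\item if $y$ is defined on $[k,k+1]$, some solution $x$ in $B_r$ on that interval has $|V(x(t),t)-v(t)|\le e_k$ and $|W(x(t))-W(y(t))|\le e_k$ throughout.
\end{itemize}
Indeed, for fixed $k$, a sequence of violations with margins tending to zero would contradict Lemma \ref{lem:comp}.

It follows that $v(t)\le v(s)+E_k$ for $k\le s\le t$. This proves (S). If $y$ is complete, it also shows that $v$ has a limit $v_\infty$, and that $v\ge v_\infty-E_k$ after time $k$. If $v_\infty=0$, then $y(t)\to0$ and (C) holds.

Suppose $v_\infty>0$ and (C) fails. Then there are $w,h>0$ such that, for infinitely many $k$, $W(y)\ge2w$ on some $[s,s+2h]\subset[k,k+1]$. Take the corresponding solution $x$ and let $u(t)=V(x(t),t)$. For large $k$, $W(x)\ge w$ on $[s,s+2h]$ and $w,h\ge1/(k+1)$. Hence, for $t\in[s,s+h]$,
\[
u(t)\ge u(s+2h)+\gamma_k\ge v_\infty-E_k-e_k+\gamma_k\ge v_\infty.
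\]
Also $\sup_{[k,k+1]}|u-v_\infty|\to0$ as $k\to\infty$. Right-continuity and (\ref{eq:diss}) now give $u(s)-u(s+h)\ge h\rho(v_\infty,w)/2$ for large $k$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Let $\sigma=(r'-r)/4$ and $\varepsilon_j=2^{-j}r$ for $j\ge0$. Let $\eta_j$ and $\delta_j$ correspond to $\varepsilon_j$ in the robust property. Decrease the $\eta_j$ so that $\eta_{j+1}\le\eta_j\le\varepsilon_j$.

\emph{Step 1 (Graphs of cells).} Fix $j$. Put $h=\min\{1,\sigma,\eta_j\}/(8M)$, $\tau_0=0$ and $\tau_k=\tau_{k-1}+h/k$. For each $k\ge2$, cover $B_{r+2\sigma}$ by finitely many closed balls $Q_{(k,p)}$ with centers $p\in B_{r+2\sigma}$ and radius
\[
\beta_k=\frac{h\,\delta_j(\tau_{k+1})}{3(k+1)}.
\]
Draw an edge $(k,p)\to(k+1,p')$ if some solution lies in $Q_{(k,p)}$ at time $\tau_k$ and in $Q_{(k+1,p')}$ at time $\tau_{k+1}$.

Adding an affine function turns this solution into a curve from $p$ to $p'$. The correction has size at most $\beta_k\le\delta_j(\tau_{k+1})/3$ and slope at most $2\delta_j(\tau_{k+1})/3$. The corrected curve stays within $(M+1)h\le\sigma$ of $p$, so it is a $\delta_j$-solution in $B_{r'}$. Thus the centers along any path are visited by one $\delta_j$-solution in $B_{r'}$.

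Let $G_j$ be the subgraph induced by the vertices from which a path, possibly of length zero, leads to a vertex with $\|p\|\ge\varepsilon_j$. It contains all predecessors of its vertices. By (S), each of its vertices has $\|p\|>\eta_j$. For $\nu=(k,p)\in G_j$ put
\[
Y_\nu=\Big\{x:\|x-p\|<\frac{4Mh}{k}\Big\},\quad w_\nu=\frac1k+\sup_{Y_\nu}W.
\]
By (C), the weights tend to zero along every infinite path. Apply Lemma \ref{lem:rank} to the graphs $G_j$.

\emph{Step 2 (A function for each vertex).} For $\nu=(k,p)\in G_j$, let $T_\nu=[\tau_{k-2},\tau_k]$. Its length is at most $3h/k\le1$. On $\mathbb R^n\times T_\nu$ define
\[
d_\nu(x,t)=\inf_y\Big\{\dist(y(\tau_k),Q_\nu)+\int_t^{\tau_k}\!L(y,\dot y,\tau)\,d\tau\Big\},
\]
where $y$ ranges over $M$-Lipschitz curves with $y(t)=x$. Translating $y$ shows that $d_\nu$ is $2$-Lipschitz in $x$. For any $M$-Lipschitz $y$ and $s\le t$ in $T_\nu$, concatenation gives
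\begin{equation}
d_\nu(y(s),s)\le d_\nu(y(t),t)+\int_s^tL(y,\dot y,\tau)\,d\tau.\label{eq:dp}
\end{equation}
A constant $y$ gives $d_\nu(x,s)\le d_\nu(x,t)+(\|x\|+M)(t-s)$. Restricting a competitor for $(x,s)$ to $[t,\tau_k]$ gives $d_\nu(x,t)\le d_\nu(x,s)+2M(t-s)$. So $d_\nu$ is locally Lipschitz.

Apply (\ref{eq:dp}) to straight lines with velocities in a countable dense subset of $B_M$. The theorems of Rademacher and Fubini, and continuity in $q$, show that for a.e. $(x,t)$,
\begin{equation}
D_qd_\nu(x,t)\ge-L(x,q,t)\quad\forall q\in B_M.\label{eq:dd}
\end{equation}
For $x\in B_{r+\sigma}$, Lemma \ref{lem:comp} shows that $d_\nu(x,t)=0$ if and only if a solution from $(x,t)$ lies in $Q_\nu$ at time $\tau_k$. In that case $\|x-p\|\le3Mh/k+\beta_k$, so $x\in Y_\nu$.

On $B_{r+\sigma}\times T_\nu$ define
\begin{equation}
U_\nu=\min\Big\{\ell_\nu(t-\tau_{k-2}),\ \frac{k(\tau_k-t)}{h}-\Lambda_\nu d_\nu\Big\}.\label{eq:piece}
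\end{equation}
Whatever the constant $\Lambda_\nu>0$:
\begin{itemize}
\item[(i)] $U_\nu(\cdot,\tau_k)\le0$, and $U_\nu(x,t)\in I_\nu$ if $d_\nu(x,t)=0$ and $t\le\tau_{k-1}$.
\end{itemize}
By induction on $k$, the constants can be chosen so that also:
\begin{itemize}
\item[(ii)] if $U_\nu(x,t)>0$, then $x\in Y_\nu$;
\item[(iii)] if $k\ge3$ and $U_\nu(x,\tau_{k-2})>0$, then $U_\mu(x,\tau_{k-2})>b_\nu$ for some $\mu=(k-1,p')\in G_j$.
\end{itemize}
To see this, suppose $k\ge3$ and $d_\nu(x,\tau_{k-2})=0$. A solution from $(x,\tau_{k-2})$ to $Q_\nu$ lies in $B_{r+2\sigma}$ at time $\tau_{k-1}$, and hence in some $Q_\mu$ with $\mu=(k-1,p')$. Then $\mu\to\nu$, $\mu\in G_j$, and $d_\mu(x,\tau_{k-2})=0$. By (i), $U_\mu(x,\tau_{k-2})>a_\mu\ge b_\nu$. Thus $d_\nu$ is positive on the compact set of points at which the conclusion of (ii) or (iii) fails. A large $\Lambda_\nu$ makes $U_\nu\le0$ on that set.

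\emph{Step 3 (The maximum).} On $O=\{0<\|x\|<r+\sigma\}\times[0,\infty)$ let
\[
U(x,t)=\sup\{U_\nu(x,t):\ j\ge0,\ \nu\in G_j,\ t\in T_\nu\}\le1.
\]
Suppose $\|x\|\ge2\varepsilon_j$, and choose $k\ge2$ with $t\in[\tau_{k-2},\tau_{k-1}]$ in the grid of $G_j$. At time $\tau_k$, a solution from $(x,t)$ lies in a ball $Q_{(k,p)}$ with $\|x-p\|<4Mh/k\le\varepsilon_j$. So $(k,p)\in G_j$, and (i) applies. On the other hand, by (ii), all $U_\nu$ from $G_0,\dots,G_j$ are nonpositive for $\|x\|\le\eta_j/2$. Hence
\begin{equation}
\begin{aligned}
U(x,t)&>2^{-j-1}&&\text{if }\|x\|\ge2\varepsilon_j,\\
U(x,t)&\le2^{-j-1}&&\text{if }\|x\|\le\eta_j/2.
\end{aligned}\label{eq:Ub}
\end{equation}

Fix $z_0=(x_0,t_0)\in O$. By (\ref{eq:Ub}), only finitely many graphs, and thus finitely many vertices, affect $U$ near $z_0$. Call $\nu$ \emph{active} if $t_0\in T_\nu$ and $U_\nu(z_0)=U(z_0)$. For an active $\nu$, (i) shows that $t_0$ is not the right endpoint of $T_\nu$. By (iii), it is not the left endpoint unless $t_0=0$. So the active $U_\nu$ are defined on a neighborhood of $z_0$ in $O$. Since all $U_\nu$ are continuous and all $T_\nu$ are closed, $U$ is the maximum of the active $U_\nu$ near $z_0$. In particular, $U$ is locally Lipschitz.

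At each point near $z_0$, $U$ equals one of the entries in (\ref{eq:piece}) that belongs to an active $\nu$ and has the value $U(z_0)$ at $z_0$. If this is a first entry, then $U(z_0)\in I_\nu$, and $W(x_0)\le w_\nu$ by (ii). Its derivative is then $-\lambda_\nu<-\rho(U(z_0),W(x_0))$. A second entry has $D_q$-derivative at most $-1+\Lambda_\nu L$ by (\ref{eq:dd}), and $\rho<1$. Two Lipschitz functions have the same derivative a.e. on the set where they agree. Consequently, there are constants $g>\rho(U(z_0),W(x_0))$ and $\Lambda>0$ such that, a.e. near $z_0$,
\begin{equation}
D_qU(x,t)\le-g+\Lambda L(x,q,t)\quad\forall q\in B_M.\label{eq:loc}
\end{equation}
Since $\rho$ is upper semicontinuous, there is also $\kappa>0$ such that, near $z_0$, $\kappa\le U/2$ and
\begin{equation}
\rho(v,W(x))\le g-\kappa\quad\text{if }|v-U(x,t)|\le\kappa.\label{eq:slack}
\end{equation}

\emph{Step 4 (Smoothing).} Take a locally finite smooth partition of unity $(\psi_i)_{i\ge1}$ on $O$. Choose it so that each support $S_i$ is compact and lies in a relatively open set $O_i$ on which (\ref{eq:loc}) and (\ref{eq:slack}) hold with constants $g_i$, $\Lambda_i$ and $\kappa_i\le U/2$. Let $\kappa_i^*=\min\{\kappa_l:S_l\cap S_i\ne\emptyset\}$.

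Near $S_i$, let $U^i$ be the convolution of $U$, in $x$ only, with a smooth probability kernel. Take its radius to be at most $\kappa_i/(2\Lambda_i)$, and so small that only values on $O_i$ are used and, on $S_i$,
\[
|U^i-U|\,\big(1+|\partial_t\psi_i|+M\|\nabla_x\psi_i\|\big)\le2^{-i-1}\kappa_i^*.
\]
Each $U^i$ is locally Lipschitz and has continuous $x$-derivatives of all orders. By Fubini's Theorem, for $t$ outside one null set and for every $i$, $U$ is differentiable and satisfies (\ref{eq:loc}) at $(x,t)\in O_i$ for a.e. $x$. For these $t$, dominated convergence gives $\partial_tU^i$ at every $x$, so $U^i$ is differentiable there. If $q\in F(x,t)$, then $L(x+z,q,t)\le\|z\|$. Averaging (\ref{eq:loc}) therefore gives $D_qU^i\le-g_i+\kappa_i/2$ on $S_i$.

Let $\hat U=\sum_i\psi_iU^i$. At a given point, let $\kappa$ be the least $\kappa_i$ among the supports containing it. Then $|\hat U-U|\le\kappa/2$, so $U/2\le\hat U\le2U$ and (\ref{eq:slack}) applies with $v=\hat U$. Since $\sum_iD_q\psi_i=0$, for the times above and all $q\in F(x,t)$,
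\begin{align*}
D_q\hat U&=\sum_i\psi_iD_qU^i+\sum_i(U^i-U)D_q\psi_i\\
&\le-\rho(\hat U,W)-\frac\kappa2+\frac\kappa2=-\rho(\hat U,W).
\end{align*}

If the graph of $F$ is closed, replace $L$ in Steps 2--4 by
\[
L^*(x,q,t)=\inf_{t'\ge0}\big(L(x,q,t')+|t-t'|\big).
\]
Lemma \ref{lem:comp} then holds for $L^*$ with the same proof, and $L^*$ is also $1$-Lipschitz in $t$. Convolve in $(x,t)$, averaging over later times only and measuring the kernel radius in the norm $\|x\|+|t|$. The same estimates give a $C^\infty$ function $\hat U$ with no exceptional times.

\emph{Step 5 (The origin).} For $i\ge1$, let $\chi_i$ be smooth and unbounded, with $\chi_i=0$ on $[0,1/i]$ and $\chi_i'>0$ on $(1/i,\infty)$. By (\ref{eq:Ub}), $\chi_i\circ\hat U$ vanishes for small $\|x\|$. Extend it by zero to $x=0$. Choose $c_i>0$ so small that the following are at most $2^{-i}$:
\begin{itemize}
\item the $C^i$ norm of $c_i\chi_i$ on $[0,i]$;
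\item on $B_{r+\sigma/2}\times[0,i]$, the Lipschitz constant of $c_i\chi_i\circ\hat U$ and its $x$-derivatives of orders $0$ to $i$ (all derivatives of these orders if the graph is closed).
\end{itemize}
Then $\chi=\sum_ic_i\chi_i$ is a smooth homeomorphism of $[0,\infty)$ with $\chi'>0$ on $(0,\infty)$. The function $V=\chi\circ\hat U$, with $V(0,t)=0$, has the asserted regularity and satisfies (\ref{eq:bounds}) by (\ref{eq:Ub}). For $x\ne0$ it satisfies (\ref{eq:point}) with the admissible rate $\hat\rho$ defined by $\hat\rho(\chi(v),w)=\chi'(v)\rho(v,w)$. At $x=0$ both sides of (\ref{eq:point}) vanish.
\end{IEEEproof}

The graph of $F$ is closed, for example, when $f$ is continuous or autonomous. In the following two cases, robustness need not be checked.

\begin{cor}\label{cor:auto}
Suppose that either
\begin{itemize}
\item[(a)] $W$ is positive definite, or
\item[(b)] two solutions that agree at some time agree at all earlier times at which both are defined.
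\end{itemize}
Then $\Prop(r)$ holds for all $r<R$ if and only if there is a smooth LY function on $B_r$ for all $r<R$. If the graph of $F$ is closed, these functions can be taken $C^\infty$.
\end{cor}
\begin{IEEEproof}
By Theorems \ref{thm:nec} and \ref{thm:smooth}, it suffices to show that if $\Prop(r)$ holds for all $r<R$, then it holds robustly for all $r<R$. Fix $r$ and $\varepsilon>0$.

(a) For $i\ge0$, let $\eta_i$ correspond to $\varepsilon/(i+1)$ in (S). Choose times $s_0=0$ and $s_{k+1}\ge s_k+1$ so that every solution in $B_r$ on $[s_k,s_{k+1}]$ enters $\{\|x\|<\eta_k\}$. This is possible, since otherwise Lemma \ref{lem:comp} would give a complete solution in $B_r$ with $\|x\|\ge\eta_k$, contrary to (C). By Lemma \ref{lem:comp} again, applied for each $k$, there is a margin $\delta$ such that every $\delta$-solution $y$ in $B_r$ satisfies:
\begin{itemize}
\item if $y$ is defined on $[s_k,s_{k+1}]$, it meets $B_{\eta_k}$ there;
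\item if $s_k\le s\le t\le s_{k+2}$, $i\le k$ and $\|y(s)\|\le\eta_i$, then $\|y(t)\|<\varepsilon/(i+1)$.
\end{itemize}
Thus $\|y\|<\varepsilon/(k+1)$ on $[s_{k+1},s_{k+2}]$ whenever $y$ is defined at $s_k$. This gives (C). Combined with the case $i=0$ of the second property, it gives (S) with $\eta=\eta_0$.

(b) Fix $r'\in(r,R)$. For each $k$ and $0<e\le\min\{1,r'-r\}$, there is $e'\in(0,e/2]$ with the following property. If $y$ is an $e'$-solution in $B_r$ on $[s,t]\subset[k,k+1]$ and $\|\xi-y(t)\|\le e'$, then some solution $x$ on $[s,t]$ has $x(t)=\xi$ and $\|x-y\|\le e$. If this failed, one could take violations with $e'\to0$ and continue $x$ backward from $\xi$ until its distance from $y$ first equals $e$. Lemma \ref{lem:comp} would give two solutions with the same final value that are a distance $e$ apart at an earlier time, contrary to (b).

Let $2\eta$ correspond to $\varepsilon$ in (S) on $B_{r'}$. Put $e_0=\min\{1,r'-r,\eta\}$, let $e_{k+1}$ be the $e'$ associated with $k$ and $e_k$, and set $\delta=e_{k+1}$ on $[k,k+1)$. Let $y$ be a $\delta$-solution in $B_r$ on $[s,T]$. Backward induction gives a solution $x_T$ in $B_{r'}$ with $x_T(T)=y(T)$ and $\|x_T-y\|\le e_k$ on $[k,k+1]\cap[s,T]$.

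If $\|y(s)\|\le\eta$, then $\|x_T(s)\|\le2\eta$, so $\|y(T)\|<\varepsilon$. If $y$ is complete, a subsequential limit as $T\to\infty$ is a complete solution $x$ in $B_{r'}$ with $x(t)-y(t)\to0$. Hence $W(y(t))\to0$.
\end{IEEEproof}

\begin{rem}\label{rem:time}
If $F$ is only locally bounded, choose a smooth $m\ge1$ with $F(x,t)\subset B_{m(t)}$. In the time variable $\int_0^tm$, Assumption \ref{as:F} holds, and $\Prop(r)$ and its robust form are unchanged. The results above therefore remain valid with $m(t)\rho$ in place of $\rho$ in (\ref{eq:diss}) and (\ref{eq:point}).
\end{rem}

\begin{rem}\label{rem:occ}
Suppose an LY function has a rate that is continuous in $v$, and let $w>0$. On the compact set $\{x\in B_r:W(x)\ge w\}$, the values of $V$ lie in a compact subset of $(0,\infty)$. So $\dot v\le-\kappa$ there for some $\kappa>0$, and no solution in $B_r$ spends more time than $\max W_2/\kappa$ in that set. The same bound follows from $\dot v\le-\hat W(x)$ for any continuous $\hat W\ge0$ that is positive wherever $W$ is. This limits the LaSalle-Yoshizawa criteria of \cite{FKD,KRPTD,KDT}, however $V$ is chosen. The first two examples below violate the bound.
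\end{rem}

\begin{example}
Let $\dot x=-x/(1+t)$ and $W=x^2$ on $|x|\le1$. Put $T_j=(2^j|x|-1)(1+t)$ and
\[
V(x,t)=\sup_{j\ge0}2^{-j}\big(1-e^{-T_j}\big).
\]
Positive terms have $2^{-j}<|x|$, and the term with $2\le2^j|x|<4$ is at least $|x|/7$. So $|x|/7\le V\le|x|$. Since $\dot T_j=-1$, a nonzero solution has $\dot v=-(2^{-j}-v)$ a.e., where $j$ is a maximizing index. Hence $V$ is an LY function with the sawtooth rate $\rho(v,w)=2^{\lfloor\log_2v\rfloor+1}-v$. The rate degenerates just below each power of two, which accommodates arbitrarily long waiting times.
\end{example}

\begin{example}
In $\mathbb R^4$, let $W=x_2^2$, $\omega=x_2^2+x_3^2x_4^2$, and
\[
\dot x_1=-\omega x_2,\quad\dot x_2=\omega x_1,\quad\dot x_3=-x_4^2x_3,\quad\dot x_4=0.
\]
The norm $\|x\|$ is nonincreasing, so (S) holds. Write $(x_1,x_2)=a(\cos\theta,\sin\theta)$, where $a$ is constant. For $a>0$,
\[
\dot\theta=a^2\sin^2\theta+b(t),\qquad b(t)=x_3(0)^2x_4^2e^{-2x_4^2t}.
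\]
For an integer $m$, the curve $\theta=m\pi-1/(2a^2t)$ has slope $1/(2a^2t^2)$. On it, $\dot\theta\le1/(4a^2t^2)+b(t)$. So after a time independent of $m$, none of these curves can be crossed from below. Thus $\theta$ is bounded and nondecreasing, and its limit is a zero of $\sin\theta$. This proves (C). By Corollary \ref{cor:auto}, there is a $C^\infty$ LY function on every ball.

Now take $x_3(0)=a$ and $x_4=\zeta\in(0,1]$. On $[0,\zeta^{-2}]$, $b_0\le b\le a^2$ with $b_0=(a\zeta/e)^2$. During this interval, an increase of $\theta$ by $\pi$ takes time at most
\[
\int_0^\pi\frac{d\theta}{a^2\sin^2\theta+b_0}=\frac{\pi}{\sqrt{b_0(a^2+b_0)}}\le\frac{\pi e}{a^2\zeta}.
\]
There are therefore at least $\lfloor a^2/(\pi e\zeta)\rfloor$ half-turns. Each spends time at least $\pi/(4a^2)$ in $\{W\ge a^2/2\}$. Fix a small $a$ and let $\zeta\to0$. By Remark \ref{rem:occ}, the classical inequality cannot establish $x_2\to0$ on any ball.
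\end{example}

\begin{example}\label{ex:disc}
In $\mathbb R^2$, let $\vartheta(x)\in[0,2\pi)$ be the polar angle, $f(x)=\vartheta(x)(-x_2,x_1)^T$, and $W=\|x\|-x_1$. Filippov solutions have constant norm and never move clockwise. Off the positive $x_1$-axis, $\dot\vartheta=\vartheta$. So every nonzero solution reaches that axis in finite time and cannot leave it, and $\Prop(r)$ holds for all $r$.

For any margin, however, a $\delta$-solution can leave the axis at each visit, by following $\dot\vartheta=\vartheta+b$ for one time unit with a small enough $b>0$. It then makes infinitely many turns, and (C) fails. By Theorems \ref{thm:nec} and \ref{thm:smooth}, every ball carries a lower semicontinuous LY function, and no ball carries a continuous one.
\end{example}

\section{Conclusion}

A dissipation rate that depends right-continuously on the Lyapunov function makes the LaSalle-Yoshizawa Theorem necessary and sufficient for nonautonomous differential inclusions, including Filippov systems. Lower semicontinuous functions always suffice, and smooth functions correspond to robustness under fading perturbations. The converse results are existence statements on a ball. They produce time-varying functions, even for autonomous systems, and do not supply an algorithm for finding them.

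\end{document}
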